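# Measuring a change in growth rate under stationarity alone: an interpolation perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the change in the slope of a linear trend at a given date, assuming only that the second differences of the errors are strictly stationary with finite variance. The benchmark is the infeasible generalized least squares estimator that knows the error covariances and uses $m$ of the $n$ observations on each side of the change. If $m=o(n)$, an estimator computed from a single trajectory attains the mean squared error of this oracle up to a factor $1+o(1)$, outside an event of vanishing probability and uniformly over all such error processes. The condition $m=o(n)$ is necessary, and so is the exceptional event when $m\to\infty$. We also give a confidence interval with finite-sample coverage whose length is of the order of the oracle standard error, with $m$ proportional to $n$. The efficiency results follow from a deterministic theorem on interpolating a missing entry of an arbitrary real sequence. The estimation result extends to discontinuous polynomial trends of fixed degree when $m=o(n/\log n)$.

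## 1. Introduction

By how much did a lockdown slow an epidemic? Jiang, Zhao and Shao (2020) approached this question by fitting piecewise linear trends to log cumulative COVID-19 counts and comparing the slopes on the two sides of each change-point. The main statistical obstacle is serial dependence. They handle it by self-normalization (SN), under the assumption that the errors are stationary and weakly dependent. For a cumulative count this assumption is hard to defend. Shocks accumulate, reporting follows the calendar, and a short record cannot reveal the order of integration.

In this paper we ask how accurately the change can be measured when no restriction is placed on the strength or form of the dependence. Put the date of the intervention at time $0$, and let
$$Y_t=a+bt+\theta\max(t,0)+u_t,\qquad |t|\le n+1. \tag{1.1}$$
Here $\theta$ is the change in growth rate. Let $X_t=Y_{t+1}-2Y_t+Y_{t-1}$ and $v_t=u_{t+1}-2u_t+u_{t-1}$. Then
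$$X_t=v_t+\theta\,\mathbf 1\{t=0\},\qquad |t|\le n. \tag{1.2}$$
Estimating $\theta$ therefore amounts to interpolating the missing value $v_0$. An oracle that knows the second moments would use generalized least squares (GLS). Based on $\{Y_t:|t|\le m+1\}$, its mean squared error is
$$\sigma_m^2=\min_{\varphi_0=1}\ \mathbb E\Big(\sum_{|j|\le m}\varphi_jv_j\Big)^2 . \tag{1.3}$$
Depending on the errors, $\sigma_m$ may stay constant, decay polynomially or exponentially, or equal zero.

Existing theory restricts the errors in several ways. SN methods rest on an invariance principle or a Gaussian approximation (Shao, 2010; Zhao, Jiang and Shao, 2022; Heinrichs and Mies, 2026). Intervention analysis uses a parametric error model (Box and Tiao, 1975). Trend-break tests are available for errors integrated of order zero or one (Harvey, Leybourne and Taylor, 2009; Perron and Yabu, 2009) and for fractionally integrated errors (Iacone, Leybourne and Taylor, 2013). Nonparametric feasible GLS is asymptotically efficient at a fixed error law with a sufficiently regular spectrum (Hannan, 1963; Amemiya, 1973; Hidalgo and Robinson, 2002). Over large covariance classes, standard robust tests can fail completely (Preinerstorfer and Pötscher, 2016). Placebo and time-shift methods (Andrews, 2003; Ganong and Jäger, 2018; Harris, 2020) need little beyond stationarity, but they calibrate a given statistic and do not make it efficient.

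We show that stationarity of $\{v_t\}$ and a finite variance suffice. No mixing, ergodicity, Gaussianity, spectral density or bound on a condition number is needed. Outside an event of vanishing probability, one estimator attains $(1+o(1))\sigma_m^2$ uniformly over all such errors whenever $m=o(n)$. No estimator does so for any other sequence $m$. For $m$ equal to a small fixed fraction of $n$, we obtain finite-sample confidence intervals with root mean square length $O(\sigma_m)$. To our knowledge these are the first such guarantees over all stationary errors. The date is taken as given, because at this generality a change at a completely unknown date cannot be detected (Section 2.2).

The main tool is a theorem about individual sequences. In any real sequence, all but $O(d)$ entries can each be recovered from the other entries. The total squared error is close to that of the best symmetric filter of range $o(d)$ chosen in hindsight. The number of exceptions depends neither on the length of the sequence nor on the sizes of its entries.

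Our algorithm is a version of iteratively reweighted least squares for the log-determinant heuristic (Fazel, Hindi and Boyd, 2003; Mohan and Fazel, 2012). Kümmerle and Mayrink Verdun (2018) developed a related algorithm for Hankel matrices and proved that its objective does not increase. Averaging the rows of a matrix into one filter also appears in Ostrovskii (2024), who estimates solutions of unknown recurrences in white Gaussian noise. Chen and Chi (2014) prove Hankel completion guarantees under low rank and incoherence. What is new here is the oracle inequality for arbitrary sequences and its proof.

## 2. Methodology

### 2.1. Estimation at a single change-point

**Assumption 2.1.** The process $\{v_t\}_{t\in\mathbb Z}$ is strictly stationary and $\mathbb Ev_0^2<\infty$.

This allows $\{u_t\}$ to be stationary or integrated of order one or two. Its law may change with $n$.

Fix integers $d\ge1$ and $h\ge2d$. For $x\in\mathbb R^h$, let $H(x)$ be the lag matrix with entries $H(x)_{sj}=x_{s-j}$, where $d\le s\le h$ and $0\le j<d$. Let $J$ be the $d\times d$ matrix that reverses the coordinates, and put
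$$G(x)=\tfrac12\{H(x)^\top H(x)+JH(x)^\top H(x)J\},\qquad \mathcal T=\{d,\dots,h-d+1\}.$$

> **Algorithm 1.** *Input:* a position $t\in\mathcal T$ and the entries $x_s$, $s\ne t$.
>
> 1. Let $y$ agree with $x$ off $t$, with $y_t=0$. Let $\lambda$ be the least element of $2^{\mathbb Z}$ with $\lambda\ge\sum_{s\ne t}x_s^2$.
> 2. Compute $W=\{G(y)+\lambda I\}^{-1}$ and its diagonal sums $k_j=\sum_{i-i'=j}W_{ii'}$. Replace $y_t$ by $-k_0^{-1}\sum_{0<|j|<d}k_jx_{t+j}$. Repeat this step and pass to the limit.
> 3. Halve $\lambda$ and return to step 2.
>
> *Output:* the limit $\hat x_t$ of $y_t$ as $\lambda\to0$. If the input is zero or some limit does not exist, set $\hat x_t=0$.

The update in step 2 minimizes $\operatorname{tr}\{WG(y)\}$ over $y_t$ with $W$ held fixed. We compare the output with the best filter in hindsight, whose residual sum of squares is
$$\mathrm{RSS}_m(x)=\min_{\varphi_0=1,\ \varphi_j=\varphi_{-j}}\ \sum_{s=m+1}^{h-m}\Big(\sum_{|j|\le m}\varphi_jx_{s+j}\Big)^2 .$$

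**Theorem 2.1.** *There is an absolute constant $K_0$ with the following property. For every $x\in\mathbb R^h$ and $\epsilon\in(0,1]$, there is a set $\mathcal B\subset\mathcal T$ with $|\mathcal B|\le K_0d/\epsilon$ such that, for all $0\le m<d/2$,*
$$\sum_{t\in\mathcal T\setminus\mathcal B}(\hat x_t-x_t)^2\le(1+\epsilon)\,\frac d{d-2m}\,\mathrm{RSS}_m(x).$$

The difficulty is that the missing entry occurs in $d$ rows of $H(x)$, and $G(x)$ may be arbitrarily ill conditioned. The algorithm can then pass through any number of scales $\lambda$, and at each of them it could be trapped in a wrong local minimum. We show that the numbers of positions at which this can happen sum to $O(d)$ over all scales.

To estimate $\theta$, take $h\le n$ and draw $U$ uniformly from $\mathcal T$, independently of the data. Apply Algorithm 1 at position $U$ of the window $x_s=X_{s-U}$, $1\le s\le h$, and set
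$$\hat\theta=X_0-\hat x_U .$$

**Theorem 2.2.** *Suppose Assumption 2.1 holds. For every $\epsilon\in(0,1]$ there is an event $\mathcal E$ such that, for all $0\le m<d/2$,*
$$\mathbb P(\mathcal E^c)\le\frac{K_0d}{\epsilon(h-2d+2)},\qquad \mathbb E\big[(\hat\theta-\theta)^2\mathbf 1_{\mathcal E}\big]\le(1+\epsilon)\,\frac d{d-2m}\,\frac h{h-2d+2}\,\sigma_m^2 .$$

Two choices are of interest, both with $h=n$. If $m=o(d)$, $d=o(n)$ and $\epsilon=\sqrt{d/n}$, then $\mathbb P(\mathcal E^c)\to0$ and the risk bound is $(1+o(1))\sigma_m^2$. If $1\le m\le n/16$, $d=4m$ and $\epsilon=1$, Chebyshev's inequality gives
$$\mathbb P(|\hat\theta-\theta|>y\sigma_m)\le 8/y^2+8K_0m/n,\qquad y>0. \tag{2.1}$$

To state a converse, define for $0<L\le\infty$
$$\mathcal R_{n,m}(L)=\inf_{\check\theta}\ \sup\ \mathbb E\min\{(\check\theta-\theta)^2/\sigma_m^2,\ L\}.$$
The infimum is over all estimators, possibly randomized. The supremum is over $(a,b,\theta)$ and all errors that satisfy Assumption 2.1 and have $\sigma_m>0$.

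**Theorem 2.3.** *(i) Let $1\le m_n\le n$. The limit*
$$\lim_{L\to\infty}\limsup_{n\to\infty}\mathcal R_{n,m_n}(L)$$
*equals $1$ if $m_n/n\to0$. Otherwise it exceeds $1$, even if the errors are restricted to be Gaussian.*

*(ii) For all $1\le m\le n$, we have $\mathcal R_{n,m}(\infty)\ge2^m/(16m)$.*

Thus $o(n)$ is exactly the range over which the oracle can be matched. By part (ii), removing the exceptional event would cost a factor exponential in $m$, however long the sample is.

### 2.2. Confidence intervals with multiple change-points

We now allow up to $q$ further slope changes of unknown sizes, at unknown nonrandom dates $\tau_i$:
$$X_t=v_t+\theta\mathbf 1\{t=0\}+\sum_{i=1}^q\theta_i\mathbf 1\{t=\tau_i\},\qquad |t|\le n. \tag{2.2}$$
For each date $|t|\le n-h$ and each $U\in\mathcal T$, compute $X_t-\hat x_U$ from the window $x_s=X_{t+s-U}$. Let $\tilde\theta_t$ be the lower median of these values over $U$. Given $\alpha\in(0,1)$, let $\hat r$ be the $\lceil\alpha n/2\rceil$-th largest of the numbers $|\tilde\theta_t|$. This construction is not randomized.

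**Theorem 2.4.** *Suppose (2.2) and Assumption 2.1 hold, $4d\le h\le\alpha n/\{16(q+1)\}$, and $|\tau_i|\ge h$ for all $i$. Then*

*(i) $\mathbb P(|\tilde\theta_0-\theta|\le\hat r)\ge1-\alpha$;*

*(ii) if also $d\le\alpha h/(128K_0)$, then $\mathbb E\hat r^2\le256\,\sigma_{\lfloor d/4\rfloor}^2/\alpha$.*

Part (i) is the shift argument of Harris (2020) and needs no moment condition. Part (ii) is new. For fixed $\alpha$ and $q$, and other changes at distances of order $n$, it permits $d$ proportional to $n$. As in SN, the statistic is compared with its own fluctuations, and no variance is estimated consistently.

Some knowledge of the date is indispensable. Let $S$ be uniform on $\{-n,\dots,n\}$ and independent of $\{v_t\}$. The process $v_t+\theta\mathbf 1\{t\equiv S \bmod (2n+1)\}$ again satisfies Assumption 2.1. Hence any test of no change that has level $\alpha$ under that assumption has power at most $\alpha$, on average over the date, for every $\theta$. Appendix B treats changes known to occur within a few days of a given date.

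## 3. Analysis for integrated and cyclical errors

Suppose first that $\{v_t\}$ is centered with spectral density $O(|\omega|^{4-2\delta})$, where $0\le\delta<3/2$. This covers weakly dependent errors ($\delta=0$), a random walk ($\delta=1$) and fractional integration. The filter $\varphi_j=\cos^2(\pi j/2m)$, $|j|\le m$, has squared norm $O(m)$. Its second difference has squared norm $O(m^{-3})$. By Parseval's identity and Hölder's inequality,
$$\sigma_m=O(m^{\delta-3/2}).$$
For fixed $\alpha$ and $q=0$, Theorem 2.4 therefore gives an interval of expected length $O(n^{\delta-3/2})$ without knowledge of $\delta$.

Now add to $u_t$ a sinusoid with an independent uniform phase, of arbitrary amplitude and frequency $\omega_0$. Let $\psi$ be the preceding filter with range $m'=\lfloor m/4\rfloor$. One of $k=m'$ and $k=2m'$ satisfies $|\cos k\omega_0|\ge1/2$. The filter
$$\varphi_j=\psi_j-\frac{\psi_{j-k}+\psi_{j+k}}{2\cos k\omega_0}$$
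has $\varphi_0=1$ and annihilates the sinusoid. Its gain is at most three times that of $\psi$ at every frequency. The same length bound thus holds uniformly in the amplitude and frequency. In contrast, the risk of any linear estimator fixed in advance, including ordinary least squares, is unbounded over this family.

The constant $K_0$ in our proof is very large, and we report no numerical study. The coverage in Theorem 2.4(i) does not involve $K_0$.

---

# Supplement

Appendix A proves the results of Section 2. Appendix B treats polynomial trends with arbitrary discontinuities.

## Appendix A. Proofs

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms. The letter $K$ denotes an absolute constant that may change from line to line.

To cover Appendix B as well, we allow a gap $\{t,\dots,t+p-1\}$ of length $p$. Put $d'=d+p-1$ and let $t$ range over $\mathcal T_p=\{d,\dots,h-d'+1\}$. Algorithm 1 starts with zeros in the gap, and its update minimizes $\operatorname{tr}\{WG(y)\}$ over the gap entries. Theorem 2.1 concerns $p=1$.

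Fix the true vector $x\ne0$, the case $x=0$ being trivial. Write $H=H(x)$ and $G=G(x)$. We describe a candidate by its error $z=(z_0,\dots,z_{p-1})^\top$. Let $H_t$ consist of rows $t,\dots,t+d'-1$ of $H$. Let $M_z=(z_{i-j})$ be the $d'\times d$ convolution matrix, with indices starting at zero. An error $z$ adds $M_z$ to $H_t$, and therefore changes $G$ to
$$G+2A_t(z)+Q(z),\qquad A_t(z)=\tfrac12(C+C^\top),\quad C=M_z^\top H_t,\quad Q(z)=M_z^\top M_z .$$
Here $C$ is Toeplitz, so $JCJ=C^\top$. The matrices $G$, $A_t(z)$ and $Q(z)$ commute with $J$, and $Q(z)\succ0$ for $z\ne0$. Moreover $H^\top H\preceq2G$, and $\operatorname{tr}(PH^\top H)=\operatorname{tr}(PG)$ whenever $P$ commutes with $J$.

For $\lambda>0$, and for $\lambda=0$ if $G\succ0$, define
$$W_\lambda=(G+\lambda I)^{-1},\qquad N_\lambda=\lambda\operatorname{tr}W_\lambda,\qquad \|z\|_\lambda^2=z^\top\mathcal I_\lambda z=\operatorname{tr}\{W_\lambda Q(z)\},$$
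$$z^\top\mathcal K_\lambda z=\operatorname{tr}\{W_\lambda GW_\lambda Q(z)\},\qquad \kappa_\lambda=\operatorname{tr}(\mathcal I_\lambda^{-1}\mathcal K_\lambda)\le p,$$
$$\gamma_{t,\lambda}=\sup_{\|z\|_\lambda=1}\Big[\{\operatorname{tr}W_\lambda A_t(z)\}^2+\|W_\lambda^{1/2}A_t(z)W_\lambda^{1/2}\|_F^2\Big].$$
Let $\Phi_\lambda(z)$ be the error after one update from $z$. Comparing eigenvalues gives
$$W_\lambda\preceq W_{\lambda/2}\preceq2W_\lambda,\qquad \lambda W_\lambda GW_\lambda\preceq2\big(\lambda W_\lambda-\tfrac\lambda2W_{\lambda/2}\big). \tag{A.1}$$
In particular $N_\lambda/2\le N_{\lambda/2}\le N_\lambda\le d$.

Call a level $\lambda\in2^{\mathbb Z}$ *high* if $N_\lambda\ge1/2$, and *low* otherwise. If $G$ is singular, all levels are high, and we call $t$ *regular* if the algorithm recovers the gap exactly. If $G\succ0$, we call $t$ *regular* if the algorithm enters its first low level $\lambda$ with an error satisfying $\|z\|_\lambda\le1/10$.

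For all but $10^7pd$ positions, the sum of squares in the gap is at most $10^{-7}|x|^2/d$. At such a position the starting level satisfies $\lambda_0\ge|x|^2/2$. Since $\operatorname{tr}Q(z)=d|z|^2$, the starting error satisfies
$$\|z\|_{\lambda_0}^2\le d|z|^2/\lambda_0\le2\cdot10^{-7}. \tag{A.2}$$

**Proof of Theorem 2.1.** We use Lemmas A.1, A.3 and A.4 below. By Lemma A.3 it suffices to show that all but $Kd$ positions are regular. Since $p=1$, we have $Q(z)=z^2I$ and $A_t(z)=zA$, where $A=(C+C^\top)/2$ and now $C=H_t$. Note that
$$A^2\preceq\tfrac12(C^\top C+CC^\top)\preceq G. \tag{A.3}$$

*Step 1: discarding positions.* At a high level $\lambda$, put
$$T=\operatorname{tr}W_\lambda,\qquad \eta=\tfrac1{10}N_\lambda^{-1/8}\le\tfrac18,\qquad r_\lambda=\eta\sqrt\lambda/40,$$
$$\Psi(z)=\tfrac12\log\det(G+2zA+z^2I+\lambda I).$$
Then $\Psi'(0)=\operatorname{tr}(W_\lambda A)$ and $\Psi''(0)=T-2\operatorname{tr}\{(W_\lambda A)^2\}$. We require
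$$|\Psi'(0)|\le\eta Tr_\lambda/8,\qquad \Psi''(0)>\eta T. \tag{A.4}$$
By Lemma A.1, the sum of $\Psi'(0)^2$ over all positions is at most $d\kappa_\lambda T$. The first requirement thus fails at no more than $Kd\kappa_\lambda/(\eta^4N_\lambda)\le Kd\kappa_\lambda N_\lambda^{-1/2}$ positions. By Lemma A.4, the second fails at no more than $Kd\kappa_\lambda N_\lambda^{-1/32}$ positions.

By (A.1), $\kappa_\lambda N_\lambda\le2(N_\lambda-N_{\lambda/2})$. Hence
$$\sum_{\lambda\ \mathrm{high}}\kappa_\lambda N_\lambda^{-1/32}\le2\int_{1/4}^\infty y^{-33/32}\,dy<\infty .$$
So all but $Kd$ positions satisfy (A.2), and satisfy (A.4) at every high level. We show that these positions are regular.

*Step 2: local convexity.* Let $W(z)=(G+2zA+z^2I+\lambda I)^{-1}$, $T(z)=\operatorname{tr}W(z)$ and $\tilde A=W(z)^{1/2}(A+zI)W(z)^{1/2}$. Applying (A.3) to the candidate sequence gives $\|\tilde A\|_{op}\le\lambda^{-1/2}$ and $\|\tilde A\|_F^2\le T(z)$. Differentiation yields
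$$T'(z)=-2\operatorname{tr}\{W(z)\tilde A\},\qquad \Psi''(z)=T(z)-2\operatorname{tr}\tilde A^2,\qquad \Psi'''(z)=-6\operatorname{tr}\{W(z)\tilde A\}+8\operatorname{tr}\tilde A^3 .$$
Thus $|T'(z)|\le2T(z)/\sqrt\lambda$ and $|\Psi'''(z)|\le14T(z)/\sqrt\lambda$. For $|z|\le r_\lambda$ it follows that
$$0.99T\le T(z)\le1.01T,\qquad \eta T/2\le\Psi''(z)\le1.01T. \tag{A.5}$$
By (A.4), $\Psi'$ has a zero $z_\lambda$ with $|z_\lambda|\le r_\lambda/4$.

*Step 3: following the algorithm.* The update is $\Phi_\lambda(z)=z-\Psi'(z)/T(z)$. By (A.5) and the mean value theorem,
$$|\Phi_\lambda(z)-z_\lambda|\le(1-\eta/3)|z-z_\lambda|,\qquad |z|\le r_\lambda .$$
Iterates started at $|z|\le r_\lambda/2$ therefore stay in $[-r_\lambda,r_\lambda]$ and converge to $z_\lambda$.

If $\lambda_0$ is low, the position is regular by (A.2). If $\lambda_0$ is high, then (A.2) and $N_{\lambda_0}\le d$ give $|z|\le r_{\lambda_0}/2$ at the start. Whenever the next level is high, $r_{\lambda/2}\ge r_\lambda/\sqrt2$. Then $|z_\lambda|\le r_{\lambda/2}/2$, and the induction continues.

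If $G$ is singular, the induction never stops, and $|z_\lambda|\le\sqrt\lambda\to0$. Otherwise it reaches a low level $\lambda/2$, where
$$\|z_\lambda\|_{\lambda/2}^2=2N_{\lambda/2}z_\lambda^2/\lambda\le r_\lambda^2/\lambda<1/100 .$$
In both cases the position is regular. ∎

**Lemma A.1.** *Write $W=W_\lambda$. For every $z$, each of the sums*
$$\sum_t\{\operatorname{tr}WA_t(z)\}^2,\qquad \sum_t\|W^{1/2}A_t(z)W^{1/2}\|_F^2$$
*is at most $d'z^\top\mathcal K_\lambda z$. Consequently $\sum_t\gamma_{t,\lambda}\le2d'\kappa_\lambda$.*

**Proof of Lemma A.1.** Let $z\ne0$ and $Q=Q(z)$. We have
$$\operatorname{tr}WA_t(z)=\operatorname{tr}(H_tWM_z^\top)=\sum_{i=0}^{d'-1}(HWM_z^\top)_{t+i,\,i}.$$
Different positions use disjoint sets of entries. By the Cauchy–Schwarz inequality, the first sum is at most $d'\|HWM_z^\top\|_F^2=d'\operatorname{tr}(GWQW)$.

For the second sum, let $C=M_z^\top H_t$. Using the Frobenius inner product,
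$$\|W^{1/2}A_t(z)W^{1/2}\|_F^2\le\operatorname{tr}(WC^\top WC)=\langle Q^{-1/2}CWQ^{1/2},\ Q^{1/2}WCQ^{-1/2}\rangle .$$
The two factors have equal norms, as is seen by transposing and conjugating by $J$. Since $Q^{-1/2}M_z^\top$ is a contraction, the right side is at most $\|H_tWQ^{1/2}\|_F^2$. Each row of $H$ belongs to at most $d'$ blocks $H_t$, which gives the same bound.

Finally, $\gamma_{t,\lambda}$ is the largest eigenvalue of a nonnegative quadratic form. Bound it by the trace in a basis orthonormal for $\|\cdot\|_\lambda$, and sum over $t$. ∎

**Lemma A.2.** *Suppose $\gamma=\gamma_{t,\lambda}\le1/400$. Then $\Phi_\lambda$ is a contraction of the ball $\{\|z\|_\lambda\le1/10\}$ into itself. Its fixed point $z_\lambda$ in this ball satisfies*
$$\|z_\lambda\|_{\lambda/2}\le1/10,\qquad \|z_\lambda-\Phi_\lambda(0)\|_\lambda\le15\gamma\|\Phi_\lambda(0)\|_\lambda .$$

**Proof of Lemma A.2.** Use coordinates in which $\|\cdot\|=\|\cdot\|_\lambda$ is Euclidean. Put $\tilde A(z)=W_\lambda^{1/2}A_t(z)W_\lambda^{1/2}$ and $F(z)=M_zW_\lambda^{1/2}$. Both are linear in $z$, with $\|\tilde A(z)\|_F\le\sqrt\gamma\|z\|$ and $\|F(z)\|_F=\|z\|$. Let
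$$B(z)=2\tilde A(z)+F(z)^\top F(z),\qquad R(z)=\{I+B(z)\}^{-1}.$$
Suppose $\sqrt\gamma\le\rho\le1/10$ and $\|z\|,\|z'\|\le\rho$. Then $\|B(z)\|_F\le3\rho^2$ and $\|B(z)-B(z')\|_F\le4\rho\|z-z'\|$. Hence $\|R(z)-R(z')\|_F\le5\rho\|z-z'\|$.

The update minimizes $\operatorname{tr}\{R(z)B(y)\}$ over $y$. Thus $\Phi_\lambda(z)=-S(z)^{-1}g(z)$, where
$$y^\top g(z)=\operatorname{tr}\{R(z)\tilde A(y)\},\qquad y^\top S(z)y=\operatorname{tr}\{R(z)F(y)^\top F(y)\}.$$
We have $S(0)=I$ and $\|g(0)\|\le\sqrt\gamma$. On the ball of radius $\rho$, the map $S$ is $5\rho$-Lipschitz in operator norm, and $g$ is $5\rho\sqrt\gamma$-Lipschitz. Therefore $\|S(z)^{-1}\|_{op}\le20/19$ and $\|\Phi_\lambda(z)\|\le\frac98\sqrt\gamma$. The identity
$$\Phi_\lambda(z)-\Phi_\lambda(z')=-S(z)^{-1}\big[g(z)-g(z')+\{S(z)-S(z')\}\Phi_\lambda(z')\big]$$
shows that $\Phi_\lambda$ is $12\rho\sqrt\gamma$-Lipschitz on that ball.

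Taking $\rho=1/10$ proves the contraction property and gives $\|z_\lambda\|\le\frac98\sqrt\gamma$. The first bound then follows from (A.1). Taking $\rho=\frac98\sqrt\gamma$ gives $\|z_\lambda-\Phi_\lambda(0)\|\le14\gamma\|z_\lambda\|$, which implies the second. ∎

For a filter $\varphi$ supported on $\{-m,\dots,m+p-1\}$, put $c=(\varphi_0,\dots,\varphi_{p-1})^\top$ and
$$\mathrm{RSS}(\varphi)=\tfrac12\sum_s\Big(\sum_j\varphi_jx_{s+j}\Big)^2+\tfrac12\sum_s\Big(\sum_j\varphi_jx_{s-j}\Big)^2 .$$
Each sum is over those $s$ for which all indices lie in $\{1,\dots,h\}$. Let $\hat z_t$ denote the final error of the algorithm at position $t$.

**Lemma A.3.** *Let $\epsilon\in(0,1]$. There is a set $\mathcal G$, containing all but at most $3200p^{3/2}d'/\epsilon$ of the regular positions, such that for all $m$ with $2m+p\le d$ and all such $\varphi$,*
$$\sum_{t\in\mathcal G}(c^\top\hat z_t)^2\le(1+\epsilon)\frac{d'}{d-2m-p+1}\,\mathrm{RSS}(\varphi). \tag{A.6}$$

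**Proof of Lemma A.3.** If $G$ is singular, regular positions have no error. Let $G\succ0$ and $\bar\gamma=\epsilon/(1600\sqrt p)$. Let $\mathcal G$ consist of the regular positions with $\gamma_{t,0}\le\bar\gamma$. Lemma A.1 bounds the number of positions omitted.

At a low level every eigenvalue of $G$ exceeds $\lambda$, so $W_0/2\preceq W_\lambda\preceq W_0$. For a symmetric matrix $A$, write $\tilde A=W_0^{1/2}AW_0^{1/2}$. Then
$$\|W_\lambda^{1/2}AW_\lambda^{1/2}\|_F\le\|\tilde A\|_F,\qquad |\operatorname{tr}W_0A-\operatorname{tr}W_\lambda A|=|\operatorname{tr}(\lambda W_\lambda\tilde A)|\le\tfrac12\|\tilde A\|_F .$$
Consequently $\gamma_{t,\lambda}\le4\gamma_{t,0}\le1/400$ for $t\in\mathcal G$, and Lemma A.2 carries the algorithm through all low levels.

Every limit point of $z_\lambda$ as $\lambda\to0$ is a fixed point of $\Phi_0$ in $\{\|z\|_0\le1/10\}$. This fixed point is unique, so it equals $\hat z_t$. Writing $z_t^\circ=\Phi_0(0)$, we obtain $\|\hat z_t-z_t^\circ\|_0\le15\bar\gamma\|z_t^\circ\|_0$.

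Now $z_t^\circ=-\mathcal I_0^{-1}g_t$, where $z^\top g_t=\operatorname{tr}W_0A_t(z)$. Since $\mathcal K_0=\mathcal I_0$, Lemma A.1 gives $\sum_tz_t^\circ z_t^{\circ\top}\preceq d'\mathcal I_0^{-1}$. In particular $\sum_t\|z_t^\circ\|_0^2\le pd'$. By the triangle inequality,
$$\sum_{t\in\mathcal G}(c^\top\hat z_t)^2\le(1+15\bar\gamma\sqrt p)^2\,d'c^\top\mathcal I_0^{-1}c\le(1+\epsilon)\,d'c^\top\mathcal I_0^{-1}c .$$

It remains to bound $c^\top\mathcal I_0^{-1}c$. Let $\mu_i^\top$ be row $i$ of $M_z$. For each of the $d-2m-p+1$ indices $m+p-1\le i\le d-1-m$, put $\phi_i=(\varphi_{i-j})_{0\le j<d}$. Then $\mu_i^\top\phi_i=c^\top z$ and $\phi_i^\top G\phi_i\le\mathrm{RSS}(\varphi)$. Hence
$$(c^\top z)^2\le\mathrm{RSS}(\varphi)\,\mu_i^\top G^{-1}\mu_i .$$
Summing over these $i$ gives $(d-2m-p+1)(c^\top z)^2\le\mathrm{RSS}(\varphi)\|z\|_0^2$ for every $z$. This proves (A.6). ∎

The next lemma is what keeps logarithmic factors out of Theorem 2.1.

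**Lemma A.4.** *Let $p=1$ and let $\lambda$ be high. In the notation of the proof of Theorem 2.1, at most $Kd\kappa_\lambda N_\lambda^{-1/32}$ positions have $\Psi''(0)\le\eta T$.*

**Proof of Lemma A.4.** Drop the subscript $\lambda$. If $\kappa<1/4$, then (A.3) gives
$$2\operatorname{tr}\{(WA)^2\}\le2\operatorname{tr}(W^2A^2)\le2\kappa T<T/2,$$
and there is no such position. It therefore suffices to prove the bound $KdN^{-1/32}$.

Let $\Omega=\operatorname{diag}(w_0,\dots,w_{d-1})$, where $w_i=\{(2i-d+1)/d\}^2\le1$. This matrix commutes with $J$. For each of the three pairs $(P,O)=(W^2,I)$, $(W^2,\Omega)$ and $(W\Omega W,I)$, the relation $C=JC^\top J$ gives
$$2\operatorname{tr}(PAOA)=\operatorname{tr}(PC^\top OC)+Z_t, \tag{A.7}$$
where
$$Z_t=\operatorname{tr}(PCOC)=\sum_{i=0}^{d-1}O_{ii}(HPJH^\top)_{t+i,\,t+d-1-i}.$$
Different positions use different antidiagonals. Since $\|HW^{1/2}\|_{op}^2\le2$,
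$$\sum_tZ_t^2\le d\|HPJH^\top\|_F^2\le4d\|W^{-1/2}PW^{-1/2}\|_F^2\le4dT/\lambda=4dT^2/N .$$
After discarding at most $12d/(\eta^2N)$ positions, we may assume that $|Z_t|\le\eta T$ for all three pairs. Let $\mathcal D$ be the set of remaining positions with $\Psi''(0)\le\eta T$, and suppose it is nonempty.

Put $e_s=(HW^2H^\top)_{ss}\ge0$, so that $\sum_se_s=\kappa T\le T$. Let $I_t=\{t,\dots,t+d-1\}$. By (A.7) for the first pair,
$$\Psi''(0)=\Big(T-\sum_{s\in I_t}e_s\Big)+\|WA-AW\|_F^2-Z_t .$$
The first two terms are nonnegative. For $t\in\mathcal D$ we conclude that
$$\sum_{s\in I_t}e_s\ge(1-2\eta)T,\qquad \sum_{s\notin I_t}e_s\le2\eta T,\qquad \|WA-AW\|_F^2\le2\eta T. \tag{A.8}$$

Both $\|\Omega^{1/2}AW\|_F$ and $\|\Omega^{1/2}WA\|_F$ are at most $\sqrt T$. By (A.8), their squares differ by at most $2\sqrt{2\eta}\,T$. Applying (A.7) for the other two pairs gives
$$\Big|\sum_{s\in I_t}w_{s-t}e_s-\operatorname{tr}(W\Omega WC^\top C)\Big|\le(4\sqrt{2\eta}+2\eta)T. \tag{A.9}$$
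The number $\beta=\operatorname{tr}(W\Omega WH^\top H)$ does not depend on $t$, and
$$0\le\beta-\operatorname{tr}(W\Omega WC^\top C)\le\sum_{s\notin I_t}e_s\le2\eta T. \tag{A.10}$$

Let $I_*=I_{\min\mathcal D}\cap I_{\max\mathcal D}$. This set is contained in $I_t$ for every $t\in\mathcal D$. By (A.8), $\sum_{s\notin I_*}e_s\le4\eta T$ and $\sum_{s\in I_*}e_s\ge T/2$. Therefore
$$f(t)=\sum_{s\in I_*}e_s\Big\{\frac{2(s-t)-d+1}d\Big\}^2$$
is a quadratic polynomial in $t$ with leading coefficient at least $2T/d^2$. By (A.9) and (A.10),
$$|f(t)-\beta|\le(4\sqrt{2\eta}+8\eta)T\le9\sqrt\eta\,T,\qquad t\in\mathcal D .$$
This inequality confines $t$ to two intervals, each of length at most $3\eta^{1/4}d$. The total number of positions is thus at most
$$\frac{12d}{\eta^2N}+6\eta^{1/4}d+2\le KdN^{-1/32},$$
where we used $1/2\le N\le d$. ∎

**Proof of Theorem 2.2.** Let $x=(v_{s-U})_{1\le s\le h}$. The algorithm does not use the entry at position $U$, so $\hat\theta-\theta=x_U-\hat x_U$. By strict stationarity, $x$ is independent of $U$ and is distributed as $(v_1,\dots,v_h)$.

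In Theorem 2.1 we may take $\mathcal B(x)$ to be the $\min(|\mathcal T|,\lfloor K_0d/\epsilon\rfloor)$ positions with the largest errors, with ties broken by index. This choice is measurable. Let $\mathcal E=\{U\notin\mathcal B(x)\}$. The bound on $\mathbb P(\mathcal E^c)$ is immediate.

Since $\mathbb Ev_0v_j$ is even in $j$, the minimum in (1.3) is attained by a symmetric filter. Hence $\mathbb E\,\mathrm{RSS}_m(x)\le h\sigma_m^2$. Dividing the inequality of Theorem 2.1 by $|\mathcal T|=h-2d+2$ and taking expectations completes the proof. ∎

**Proof of Theorem 2.3.** If $m_n=o(n)$, Theorem 2.2 with $h=n$, $d=\lceil\sqrt{m_nn}\rceil$ and $\epsilon=\sqrt{d/n}$ gives $\limsup_n\mathcal R_{n,m_n}(L)\le1$ for every finite $L$. For the lower bounds, take $a=b=0$ and $u_{-1}=u_0=0$. Observing $Y$ is then the same as observing $X$.

(i) Integrals below are with respect to $d\omega/2\pi$ on $[-\pi,\pi]$. Put $\ell=\lfloor m/2\rfloor+1$, $\delta=m/(36n)$, and
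$$g_0(\omega)=\Big|\frac1\ell\sum_{j=0}^{\ell-1}e^{\mathrm ij\omega}\Big|^2+\frac1\ell,\qquad g_1=g_0(1+\delta g_0).$$
These are positive trigonometric polynomials of degree at most $m$, with $g_0\le2$, $\int g_0=2/\ell$ and $\int g_1\le6/\ell$. Under $P_i$, $i=0,1$, let $v$ be centered Gaussian with $\mathbb Ev_0v_j=\int e^{\mathrm ij\omega}/g_i$.

Let $\varepsilon_i=\sum_j\varphi_j^{(i)}v_j$, where the $\varphi_j^{(i)}$ are the Fourier coefficients of $g_i/\int g_i$. Under $P_i$, the variable $\varepsilon_i$ is independent of $(v_t)_{t\ne0}$. Its variance $s_i^2=1/\int g_i$ is therefore $\sigma_m^2$. Note that $s_1\le s_0$.

The two laws are close. Their covariance matrices on $\{-n,\dots,n\}$ satisfy $0\preceq\Sigma_0-\Sigma_1\preceq\delta I$, because $0\le1/g_0-1/g_1\le\delta$. Each diagonal entry of $\Sigma_1^{-1}$ is the reciprocal of a conditional variance, and so is at most $s_1^{-2}$. On this window,
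$$\mathrm{KL}(P_0\|P_1)\le\tfrac\delta2\operatorname{tr}\Sigma_1^{-1}\le3\delta(2n+1)/\ell\le\tfrac12 .$$
By Pinsker's inequality, the total variation distance is at most $1/2$.

The two oracle estimators nevertheless differ. Let $D=\varepsilon_0-\varepsilon_1$, and let $\nu$ be the probability measure with density proportional to $g_0$. Under $P_0$ the variable $D$ is independent of $\varepsilon_0$, so
$$\operatorname{Var}_0D=\operatorname{Var}_0\varepsilon_1-s_0^2=s_0^2\,\frac{\delta^2\operatorname{Var}_\nu g_0}{(1+\delta\,\mathbb E_\nu g_0)^2}.$$
Suppose $m\ge6$. Then $g_0\le3/8$ on $\{|\omega|\ge\pi/2\}$ and $g_0\ge0.9$ on $\{|\omega|\le1/\ell\}$. Both sets have $\nu$-measure at least $1/8$, so $\operatorname{Var}_\nu g_0$ is bounded below. Hence $P_0(|D|\ge2ys_0)\ge3/4$ for $y=c_0m/n$, where $c_0>0$ is an absolute constant.

Give $\theta$ the uniform prior on $[-B,B]$. As $B\to\infty$, the law of $(v,X_0)$ differs by $o(1)$ in total variation from the law under which $X_0$ is uniform on $[-B,B]$ and independent of $v$. The loss is bounded, so we may compute under the latter law, with $\theta=X_0-v_0$.

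For any estimator, put $\Delta_i=\check\theta-\theta-\varepsilon_i$. Since $\theta+\varepsilon_i=\sum_j\varphi_j^{(i)}X_j$, the variable $\Delta_i$ depends only on $X_0$, $(v_t)_{t\ne0}$ and the randomization. It is thus independent of $\varepsilon_i$ under $P_i$. The risk under $P_i$ is $\mathbb E_i\,\chi_L(\Delta_i/s_i)$, where
$$\chi_L(y)=\mathbb E\min\{(Z+y)^2,L\},\qquad Z\sim N(0,1).$$
The function $\chi_L$ is even and nondecreasing in $|y|$. This gives $\mathcal R_{n,m}(L)\ge\chi_L(0)$ for all $m$.

For $m\ge6$, the identity $\Delta_1-\Delta_0=D$ and the total variation bound give
$$P_0(|\Delta_0|\ge ys_0)+P_1(|\Delta_1|\ge ys_1)\ge\tfrac34-\tfrac12 .$$
Therefore $\mathcal R_{n,m}(L)\ge\frac78\chi_L(0)+\frac18\chi_L(c_0m/n)$. Since $\chi_L(y)\to1+y^2$ as $L\to\infty$, part (i) follows.

(ii) Write $s=\sin^2(\omega/2)$. Let $\psi$ be the sequence, supported on $\{-m,\dots,m\}$, with Fourier transform
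$$\hat\psi(\omega)=\mathbb P\{\mathrm{Bin}(m,1-s)\ge m/2\}.$$
Extend $\psi$ with period $M=2n+2$, and let $S$ be uniform modulo $M$. The processes $v_t=\psi_{t-S}$ and $v_t'=v_t-\mathbf 1\{t\equiv S\}$ are stationary. When $S\equiv0$, the models $(v,\theta=0)$ and $(v',\theta=1)$ produce the same data. Every estimator therefore has mean squared error at least $1/(4M)$ under one of them.

For $s\ge1/2$, Chernoff's bound gives $\hat\psi\le\{4s(1-s)\}^{m/2}$. It follows that $s^m\hat\psi\le(27/64)^{m/2}$ for all $s$. Also $\int s^m=\binom{2m}m4^{-m}\ge1/(2\sqrt m)$. Use the filter with transform $s^m/\int s^m$. Parseval's identity modulo $M$ gives
$$\sigma_m^2\le4m(27/64)^m/M$$
for $v$. Exchanging $s$ and $1-s$ gives the same bound for $v'$.

In both cases $\sigma_m>0$, since the transform of an annihilating filter would have at least $M-1>2m$ zeros. The ratio of the two bounds is at least $2^m/(16m)$. ∎

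**Proof of Theorem 2.4.** Let $\xi_t$ be defined as $\tilde\theta_t$, with $v$ in place of $X$. This process is strictly stationary, and $\tilde\theta_0-\theta=\xi_0$. Moreover $\tilde\theta_t=\xi_t$, except at no more than $2h(q+1)\le\alpha n/8$ dates. Put $k=\lceil\alpha n/2\rceil$ and $M=n-h$.

(i) Call $s$ a *peak* if at most $5\alpha n/8$ dates $t$ with $|t-s|\le M$ satisfy $|\xi_t|\ge|\xi_s|$. If $|\xi_0|>\hat r$, then at most $k-1$ dates have $|\tilde\theta_t|\ge|\xi_0|$, so $0$ is a peak. By considering the lowest peak in $\{0,\dots,M\}$, we see that this set contains at most $5\alpha n/8$ peaks. Stationarity gives
$$\mathbb P(0\text{ is a peak})\le\frac{5\alpha n}{8(M+1)}\le\alpha .$$

(ii) Apply Theorem 2.1, with $\epsilon=1$ and $m=\lfloor d/4\rfloor$, to each of the at most $2n$ windows of $v$ of length $h$ in $\{-n,\dots,n\}$. There are at most $2nK_0d$ exceptional pairs of a window and a position.

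Call a date *bad* if more than a quarter of its $|\mathcal T|\ge h/2$ pairs are exceptional. There are at most $16K_0nd/h\le k/4$ bad dates. At any other date, at least $|\mathcal T|/4$ pairs are nonexceptional and have absolute error at least $|\xi_t|$. Hence
$$\mathbb E\sum_{|t|\le M,\ t\text{ not bad}}\xi_t^2\le\frac8h\cdot2n\cdot4h\sigma_m^2=64n\sigma_m^2 .$$
Among the $k$ dates with the largest $|\tilde\theta_t|$, at least $k/2$ are not bad and have $\tilde\theta_t=\xi_t$. The sum above is therefore at least $k\hat r^2/2$, and the result follows. ∎

## Appendix B. Piecewise polynomial trend model

Let the trend be a polynomial of degree less than $p$ for $t<0$, and another such polynomial for $t\ge0$. No continuity is imposed. The case $p=2$ allows both the intercept and the slope to change, as in Jiang, Zhao and Shao (2020). Taking backward differences of order $p$ gives
$$X_t=v_t+\sum_{k=0}^{p-1}\theta_k\mathbf 1\{t=k\},\qquad |t|\le n, \tag{B.1}$$
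where $v$ is now the $p$-th difference of the errors. The change in any coefficient of the polynomial has the form $c^\top\boldsymbol\theta$, with $\boldsymbol\theta=(\theta_0,\dots,\theta_{p-1})^\top$.

Model (B.1) also describes the second differences of a linear trend whose slope changes arbitrarily on $p$ consecutive days. The total change in growth rate is then $\sum_k\theta_k$.

In both cases the oracle risk $\sigma_m^2(c)$ is the minimum of $\mathbb E(\sum_j\varphi_jv_j)^2$ over filters supported on $\{-m,\dots,m+p-1\}$ with $(\varphi_0,\dots,\varphi_{p-1})^\top=c$. Define $\hat{\boldsymbol\theta}$ as in Section 2.1, using a gap of length $p$ and $U$ uniform on $\mathcal T_p$.

**Theorem B.1.** *(i) Let $h\ge d+d'$. For every $x\in\mathbb R^h$ and $\epsilon\in(0,1]$, there is a set $\mathcal G\subset\mathcal T_p$ that omits at most*
$$Kp^2d'\{\epsilon^{-1}+\log(2d')\}$$
*positions and satisfies (A.6) for all $m$ with $2m+p\le d$ and all $\varphi$.*

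*(ii) Suppose (B.1) and Assumption 2.1 hold. Let $p$ be fixed, $h=n$, $m+1=o(d)$ and $d=o(n/\log n)$. There is an event $\mathcal E$ of probability $1-o(1)$ such that*
$$\mathbb E\big[\{c^\top(\hat{\boldsymbol\theta}-\boldsymbol\theta)\}^2\mathbf 1_{\mathcal E}\big]\le(1+o(1))\,\sigma_m^2(c)\qquad\text{for all }c\in\mathbb R^p.$$
*Both $o(1)$ terms are uniform over $c$, $\boldsymbol\theta$ and the law of the errors.*

**Proof of Theorem B.1.** We first show that
$$Q(z)\succeq(2d')^{-2(p-1)}|z|^2I. \tag{B.2}$$
This is clear for $p=1$. Otherwise factor $\sum_kz_k\zeta^k=\prod_{k=1}^{p-1}(a_k+b_k\zeta)$ over $\mathbb C$.

Multiplying a polynomial with at most $d'$ coefficients by $a+b\zeta$ multiplies the norm of its coefficients by at least $\max(|a|,|b|)/d'$. Indeed, after reversing the coefficients we may assume that $|a|\ge|b|$. The first $d'$ coefficients of the product are then obtained by applying $a\{I+(b/a)S\}$, where $S$ is the nilpotent shift. The inverse of this matrix has norm at most $d'/|a|$. Since $|z|\le\prod_k(|a_k|+|b_k|)$, (B.2) follows.

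Put $\mathcal N_\lambda=\lambda\mathcal I_\lambda$. At a high level $N_{\lambda/2}\ge1/4$, so (B.2) gives
$$\tfrac14(2d')^{-2(p-1)}I\preceq\mathcal N_{\lambda/2}\preceq\mathcal N_\lambda\preceq dI .$$
By (A.1) and the inequality $1-y\le-\log y$,
$$\kappa_\lambda\le2\operatorname{tr}(I-\mathcal N_\lambda^{-1}\mathcal N_{\lambda/2})\le2\log\frac{\det\mathcal N_\lambda}{\det\mathcal N_{\lambda/2}} .$$
The sum over the high levels telescopes and is at most $4p^2\log(2d')$.

By Lemma A.1, all but $3200p^2d'\log(2d')$ positions have $\gamma_{t,\lambda}\le1/400$ at every high level. If such a position also satisfies (A.2), Lemma A.2 carries the algorithm through all high levels. When $G\succ0$, this shows that the position is regular. When $G$ is singular, the bound $\|z_\lambda\|_\lambda\le1/10$ and (B.2) give $|z_\lambda|^2=O(\lambda)$, so the position is again regular. Lemma A.3 now proves (i).

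For (ii), take $\epsilon=\sqrt{d/n}$ and average over $U$ as in the proof of Theorem 2.2. The set $\mathcal G$ is defined by measurable conditions, and $\mathbb E\,\mathrm{RSS}(\varphi)\le h\,\mathbb E(\sum_j\varphi_jv_j)^2$. ∎

We do not know whether the factor $\log n$ is necessary when $p\ge2$.
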